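# Rethinking Which Responses to Compare: One Cross-Prompt Design Simulates Every Pairing, at the Entropy of the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses can be paired for preference annotation within prompts, across prompts, or by an active learning rule. Which pairing is best depends on the reward, the embedding and the downstream loss. We prove that under the Bradley-Terry (BT) model this choice can be avoided. A single cross-prompt design, given only the number $n$ of responses, collects data from which the outcome of **every** pairing rule, adaptive or not, can be simulated **exactly**. It uses at most $H+O(1)$ comparisons per response in expectation, where $H$ is the entropy in bits of the rewards rounded down to integers. No bound on the rewards is assumed. For every multiset of rewards, we show that $H-O(1)$ comparisons per response are necessary. For rewards of range $R$, the cost per response is therefore at most $\log_2(R+2)+O(1)$. On large pools, non-adaptive designs need $\Omega(e^R)$, and same-prompt designs fail at any cost. Finally, for every smooth link and bounded rewards, we show that a constant expected number of win/lose labels per response against one reference also simulates every pairing.

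## 1 Introduction

Reward models for aligning large language models are usually fitted to pairwise preferences through the BT model (Bradley and Terry, 1952; Christiano et al., 2017). Sun, Shen and Ton (2024) drew attention to two features of this practice. The comparisons are extremely sparse, since a response is typically compared once. Also, nothing in the model requires the two responses to share a prompt. They argued that cross-prompt pairs receive more accurate labels, and they observed better reward models in experiments. Their follow-up work identifies the choice of informative pairs as an open problem (Shen, Sun and Ton, 2025).

A more accurate label need not be a more informative one, and existing optimal designs are tied to a particular model and criterion. We seek an answer that holds for all models and criteria at once, and organize the paper around three questions.

- **Question 1: *Can one design be at least as informative as every way of pairing the responses?*** Section 2 shows that neither same-prompt nor random cross-prompt pairing dominates the other, and defines universal designs. Section 3 constructs one.
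- **Question 2: *How many annotations does such a design need?*** Section 3 determines the number per response up to an additive constant. It can be far below the cost of sorting.
- **Question 3: *Are cross-prompt comparisons, adaptivity and the BT model all necessary?*** Section 4 shows that the first is indispensable, that omitting the second has an exponential price, and that the third can be dropped for bounded rewards.

Our contributions are the following.

1. **Formally**, we compare annotation designs by exact simulation, so that every estimator and guarantee transfers from one design to another.
2. **Theoretically**, we prove that the cost of a universal design is the entropy of the reward, with the sharp leading constant.
3. **For reward modeling**, we deduce that one dataset has at least the Fisher information of an oracle pairing. It also gives order consistency outside an exceptional set whose size depends on neither $n$ nor the reward range.

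## 2 Rethinking What Makes One Annotation Design Better

### 2.1 Same-Prompt and Cross-Prompt Pairing Are Incomparable

Fix a pool $[n]$ of $n\ge2$ prompt-response pairs, which we call *responses*. Their rewards $r\in\mathbb R^n$ are unknown. Write $\sigma(t)=1/(1+e^{-t})$.

**Assumption 1 (BT annotations).** A query $(a,b)$ returns $a\succ b$ with probability $\sigma(r_a-r_b)$, independently of the past. Queries may cross prompts and may be repeated. A query $(a,a)$ is a fair coin, which we still count as a query.

A *design* is a randomized sequential rule that chooses queries and stops almost surely. It may use prompts, embeddings and earlier outcomes, but not $r$. Its *transcript* consists of its random seed and the outcomes. Its *cost* is the expected number of queries. A design is *sparse* if its queries always form a matching, so that no response is used twice. Same-prompt pairing, random pairing and active pairing without reuse are all sparse.

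**Example 2.** Let each prompt have two responses, indexed by $y\in\{0,1\}$. In both cases below, an unknown $\vartheta\in\{\pm1\}$ decides which response is better.

*(a) Similar responses.* Let the reward be $\vartheta(x+\tau y)$, where $\tau$ is small and $x\in\{0,1\}$ is a known feature that splits the prompts evenly. A same-prompt label carries KL divergence $O(\tau^2)$, so same-prompt pairing needs $n=\Omega(\tau^{-2})$. Random pairing needs only bounded $n$.

*(b) Rare prompts.* Let the reward be $R+\vartheta y$ on $k$ known prompts and $0$ elsewhere. Same-prompt pairing errs with probability $e^{-\Omega(k)}$. Under random pairing, with probability $1-O(k^2/n+ke^{-R})$, all $2k$ rare responses meet ordinary ones and win. It is therefore at chance level when $n\gg k^2$ and $e^R\gg k$.

### 2.2 Universal Designs

We use Blackwell's (1953) comparison of experiments.

**Definition 3 (Universality).** A design $U$ is *universal* if, for every sparse design $D$, there is a randomized map that turns the transcript of $U$ into a transcript with exactly the law of $D$. The same map must work for every $r$.

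Thus, for any reward class and loss, every risk function attainable with a sparse design is attainable with $U$. We obtain universality from the following object.

**Definition 4 (Valid table).** A random array $T_{ab}=1-T_{ba}\in\{0,1\}$, $a\ne b$, is *valid* if its entries along every fixed matching are independent, with $\mathbb P(T_{ab}=1)=\sigma(r_a-r_b)$.

**Lemma 5.** *A design is universal if a valid table can be generated from its transcript without knowing $r$.*

*Proof.* Run $D$ and answer its queries from $T$. Given the seed of $D$, a possible transcript is a list $a_1\succ b_1,\dots,a_k\succ b_k$ of disjoint pairs. It is produced exactly when all $T_{a_jb_j}=1$. This has probability $\prod_j\sigma(r_{a_j}-r_{b_j})$, as it does with real annotators. ∎

**Remark 6 (Reuse).** A design that uses response $i$ at most $k_i$ times is sparse on a pool containing $k_i$ copies of $i$. Our results therefore also cover such designs. If every $k_i=k$, the cost bound in Theorem 7 is multiplied by $k$.

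> **Takeaway Message.** Each of the two standard pairings can fail where the other succeeds. A valid table allows the pairing to be chosen after annotation has ended.

## 3 Rethinking the Cost of Annotation

### 3.1 The Cost of Universality Is the Entropy of the Reward

Call $\lfloor r_i\rfloor$ the *level* of response $i$. Let $n_\ell$ be the number of responses at level $\ell$, and define
$$H(r)=\sum_\ell \frac{n_\ell}{n}\log_2\frac{n}{n_\ell}.$$

**Theorem 7 (Universal annotation).** *There are an absolute constant $C$ and a design, whose only input is $n$, such that for every $r\in\mathbb R^n$ the design generates a valid table at cost at most*
$$n\,\bigl(H(r)+C\bigr).$$

The matching lower bound holds even if the design knows the multiset of rewards and only has to simulate one pair at a time, approximately.

**Theorem 8 (Optimality).** *Let $r$ have $B$ occupied levels. Suppose the transcript of a design determines numbers $\hat p_{ab}\in[0,1]$ such that, under every permutation $r'$ of $r$,*
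$$|\mathbb E_{r'}\hat p_{ab}-\sigma(r'_a-r'_b)|\le\varepsilon\qquad\text{for all }a\neq b.$$
*Then its cost, averaged over these permutations, is at least*
$$n\,\bigl(H(r)-7-\log_2(1+\varepsilon B)\bigr).$$
*Every universal design satisfies the hypothesis with $\varepsilon=0$.*

If the rewards have range $R$, then $H(r)\le\log_2(R+2)$. If they have standard deviation $s$, then $H(r)\le\log_2(1+s)+O(1)$, by (7) below. For the annotator $\sigma(\beta\,\cdot)$ studied by Sun et al. (2024), the cost per response is thus at most $\log_2(1+\beta s)+O(1)$, however large the pool.

### 3.2 The Design: Splitting and Sieving

Let $a$ and $b$ beat a pivot $c$ with probabilities $p$ and $q$, and write $\bar p=1-p$. The BT model gives
$$\sigma(r_a-r_b)=\frac{p\bar q}{p\bar q+\bar pq}.\tag{1}$$
So whenever a pivot separates two responses, it supplies an exact label for that pair. Ailon (2008) showed that Quicksort under BT noise has exact pairwise marginals. We first strengthen this to whole matchings.

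**Proposition 9.** *The order returned by one run of randomized Quicksort is a valid table. Its cost is at most $2n\ln n$.*

Quicksort spends order $n\log n$ queries even when all rewards are equal. To do better, we must stop querying responses that no pivot has separated. This is the main difficulty, because no finite sample certifies that two rewards are close, and the simulation has to be exact for every $r$.

We use two operations on a set $S$ with a pivot $c\in S$. Every member of $S$, including $c$, plays against $c$.

- **Split.** Each member plays once. We recurse separately on the winners and the losers.
- **Sieve.** Each member plays fewer than 33 times on average. A member with winning probability $p$ is *retired* with probability $(p\bar p)^7/8$. We recurse on the remaining members.

The sieve gives a provisional, biased label to each pair containing a retired member. It cancels the bias on another event, on which the label would otherwise be a fair coin. Appendix A gives the explicit rule.

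**The design.** Start from $S=[n]$. Stop on sets of size at most one. On a set of size $m\ge2$, perform the following step. All draws are independent and uniform in $S$, and all queries are fresh.

1. A *probe* draws two members and queries that pair twice. It is a *tie* if the outcomes differ. Probe until a tie occurs or $\lceil\sqrt m\,\rceil$ probes have been made. Let $J$ be the number of probes.
2. If $J=1$, draw a pivot and sieve.
3. Otherwise, draw $t=\lceil J^{1/3}\rceil$ candidates and query each against $t^3$ drawn opponents. Split at the candidate whose winning frequency is closest to $1/2$.

When $S$ is spread over many levels, a split removes almost one bit of entropy per query. When $S$ is concentrated, a sieve retires a constant fraction of it. Appendix B shows that the overhead of all steps sums to $O(n)$.

### 3.3 Consequences for Reward Modeling

**Corollary 10 (Oracle Fisher information).** *Let $\nu_{ab}(r)$ be the expected number of queries on $\{a,b\}$ made by a universal design of finite cost. For all $r,v\in\mathbb R^n$,*
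$$\sum_{a<b}\nu_{ab}(r)\,\sigma'(r_a-r_b)(v_a-v_b)^2\ \ge\ \max_{\text{matchings }M}\sum_{\{a,b\}\in M}\sigma'(r_a-r_b)(v_a-v_b)^2 .$$

Hence, in every differentiable reward model, the information matrix of our design dominates that of every pairing. This includes pairings chosen with knowledge of the true reward.

Different statistical tests can also read different matchings from the same table. This yields a uniform form of the order consistency sought by Sun et al. (2024).

**Corollary 11 (Order consistency on all pairs).** *Let $\mathcal F\subset\mathbb R^n$ be a fixed finite class containing $r$. From a valid table one can select $\hat r\in\mathcal F$ such that the following holds with probability at least $1-\delta$. For every $\gamma\in(0,1]$ there is a set of at most $80\gamma^{-2}\ln(|\mathcal F|/\delta)$ responses outside which*
$$r_a-r_b\ge\gamma\quad\Longrightarrow\quad\hat r_a>\hat r_b .$$

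However the pool is partitioned into candidate lists, Best-of-N selection with $\hat r$ is then within $\gamma$ of optimal on all but that many lists. By contrast, in Example 2(b) random pairing can leave order $\sqrt n$ exceptions with $|\mathcal F|=2$.

> **Takeaway Message.** For $H(r)+O(1)$ comparisons per response, one obtains the information in every pairing of the pool. No design does this with fewer than $H(r)-O(1)$.

## 4 Rethinking the Need for Cross-Prompt Queries, Adaptivity and the BT Model

A design is *non-adaptive* if its seed determines all its queries.

**Proposition 12.**

*(i) The query graph of a universal design is almost surely connected. So it makes at least $n-1$ queries, and no same-prompt design is universal on a pool with two or more prompts.*

*(ii) For $R>0$, a non-adaptive design that is universal for $r\in[0,R]^n$ has cost at least $\frac n{12}\min(n,e^R)$.*

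Table 1 combines this with Theorems 7 and 8.

| Allowed designs | Comparisons per response |
|---|---|
| Same-prompt, even adaptive | no number suffices |
| Cross-prompt, non-adaptive | at least $\min(n,e^R)/12$ |
| Cross-prompt, adaptive | $\log_2\min(n,R+2)\pm O(1)$ |

*Table 1: Worst-case cost of universality for rewards in $[0,R]$.*

Identity (1) is special to the BT model. For bounded rewards, however, universality at linear cost holds much more widely, including under the Thurstone model.

**Theorem 13 (Classification labels are universal).** *Replace $\sigma$ by a known, infinitely differentiable $F:\mathbb R\to(0,1)$ with $F'>0$ and $F(t)+F(-t)=1$. Let $r\in[0,R]^n$. There is a distribution on the positive integers, with finite mean and depending only on $F$ and $R$, with the following property. Compare each response with response $1$ a number of times drawn independently from this distribution. Then the win and loss counts generate a valid table.*

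These are ordinary binary classification data. Their class probability $F(r_i-r_1)$ is an increasing transformation of the reward. They are a fixed-opponent version of the labels used in the classification-based reward model of Sun et al. (2024).

> **Takeaway Message.** Cross-prompt queries make universality possible, and adaptivity makes its cost logarithmic in the reward range. For a fixed range, per-response labels against one reference lose only a constant factor under any smooth link.

## 5 Related Work

### 5.1 Annotation Design for Reward Models

Locally optimal BT designs depend on the unknown scores (Graßhoff and Schwabe, 2008). Shen et al. (2025) apply plug-in D-optimality to last-layer features. Han, Goyal and Ma (2026) derive a trace criterion for within-prompt designs, with matching bounds for parametric policies. Zhao and Jun (2026) study optimality in active preference learning. These works optimize a design for a given model and objective, and they also select which responses to label. We fix the pool and dominate its pairings for all models and objectives simultaneously.

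### 5.2 Sorting and Learning under the BT Model

The closest earlier result is Ailon's (2008) theorem on the pairwise marginals of Quicksort. Ailon and Mohri (2010) proved its $O(n\log n)$ expected cost on arbitrary tournaments. Maystre and Grossglauser (2017) used Ailon's theorem to bound ranking errors. They found sorting empirically competitive with active learning, which Proposition 9 helps to explain. Chierichetti et al. (2026) learn all multinomial logit choice distributions to accuracy $\varepsilon$ with an optimal $\Theta(n\log n/\varepsilon^2)$ queries. Our simulation does not estimate the rewards, has no error, and has linear cost when $H$ is bounded. Entropy bounds for sorting multisets are classical when comparisons are exact and reveal equality (Munro and Spira, 1976; Wild, 2018). The sieve takes the place of the equality test.

### 5.3 Exact Simulation

Simulating one coin from another is the Bernoulli factory problem (Keane and O'Brien, 1994). Its connection with polynomial approximation was developed by Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011). Identity (1) is an instance of the two-coin algorithm (Gonçalves, Łatuszyński and Roberts, 2017), and we remove bias by random truncation as in Rhee and Glynn (2015). Our additional constraint is that each response must finish its games before its partner is known. Fotakis, Kalavasis and Tzamos (2022) use comparisons to sample exactly from the BT weight distribution, which is a different target.

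## 6 Concluding Remark

Theorems 7 and 8 determine the cost of making annotation independent of the choice of pairing. They have three limitations. The constant $C$ is large and not optimized, so Proposition 9 is the practical version at current pool sizes. The cost is charged to the whole pool, so selecting a small pool remains a separate problem. Finally, we assume that one reward governs annotators across prompts, which is an empirical matter that we have not tested.

## Appendix A. Validity of the Table

Fix a set $S$ and condition on the choice of operation and pivot. Each member $i$ then produces an independent *record* $s_i$, consisting of its games and private randomness. The record places $i$ in one of the sets on which we recurse, called *children*, or in none.

**Lemma 14.** *Suppose that, given the records, the children have independent valid tables $T'$. For $a<b$, use independent coins to set $T_{ab}=1$ with probability $\psi_0+\psi_1T'_{ab}\in[0,1]$. Here $\psi_0,\psi_1$ depend only on $(s_a,s_b)$, and $\psi_1=0$ unless $a,b$ lie in the same child. Write $K=\sigma(r_a-r_b)$. If every pair satisfies*
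$$\mathbb E\psi_0+K\,\mathbb E\psi_1=K,\tag{2}$$
*then $T$ is valid.*

*Proof.* Given the records, the entries along a matching are independent with means $\psi_0+K\psi_1$. For disjoint pairs these means depend on disjoint records, so they are independent. Taking expectations gives the required product law. ∎

For a pair $a<b$, use $p,q$ as in (1) and put $\Delta=p\bar q+\bar pq$. Then $K\Delta=p\bar q$ and $1-\Delta=pq+\bar p\bar q$.

### A.1 The Split, and Proof of Proposition 9

Let $X_i$ indicate that $i$ beats the pivot. Take $\psi_0=X_a(1-X_b)$ and $\psi_1=\mathbf 1\{X_a=X_b\}$. Condition (2) reads $p\bar q+K(1-\Delta)=K$, which holds.

In Quicksort the pivot lies in no child. Its entries are direct outcomes, which also satisfy (2). Induction on $|S|$ proves validity.

Quicksort queries each pair at most once, so for the cost we may fix a tournament of outcomes in advance. Let $\phi(m)=2m\ln m$, with $\phi(0)=0$. In a tournament on $m$ vertices, any $k$ vertices have total out-degree at least $\binom k2$. The out-degrees $d_c$ are therefore majorized by $(0,\dots,m-1)$. By induction and convexity, the cost is at most
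$$m-1+\frac1m\sum_c\bigl[\phi(d_c)+\phi(m-1-d_c)\bigr]\le m-1+\frac2m\int_1^m\phi(x)\,dx\le\phi(m).\qquad∎$$

### A.2 The Sieve

The record of $i$ has four independent parts, each using fresh games against the pivot.

- A word $w_i\in\{0,1\}^2$ of two outcomes, with $1$ denoting a win.
- One further outcome $X_i$.
- A retirement flag $Z_i$. It equals $1$ if 14 games give seven wins followed by seven losses, and an independent coin of bias $1/8$ lands heads.
- An integer $N_i\ge2$ with $\mathbb P(N_i\ge k)=4/k^2$ for $k\ge2$, and $N_i+12$ games. Let $W_i(k)$ count the wins in the first $k$ of these.

Since $\mathbb EN_i<4$, the record uses fewer than 33 games on average. The only child is $\{i:Z_i=0\}$. For $a\neq b$, define
$$G_{ab}=\sum_{k=2}^{\min(N_a,N_b)}\frac{k^4}{16}\cdot\frac{\mathbf 1\{W_a(k+12)=W_b(k)+6\}}{\binom{k+12}{W_b(k)+6}} .$$

**Lemma 15.** *We have $0\le G_{ab}\le4$ and $\mathbb EG_{ab}=(p\bar p)^6(1-\Delta)^2/\Delta$.*

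*Proof.* Since $0\le W_b(k)\le k$, the denominator is at least $\binom{k+12}{6}\ge k^4(k+11)(k+12)/720$. Hence
$$G_{ab}\le45\sum_{k\ge2}\frac1{(k+11)(k+12)}=\frac{45}{13}.$$
Term $k$ is present with probability $16/k^4$. Summing over the values $j$ of $W_b(k)$, its expected contribution is
$$\sum_{j=0}^k\binom kj q^j\bar q^{\,k-j}p^{j+6}\bar p^{\,k-j+6}=(p\bar p)^6(1-\Delta)^k .$$
Now sum over $k\ge2$. ∎

For $a<b$, define the correction
$$\zeta=\tfrac1{16}\bigl[(2X_a-1)G_{ab}+(1-Z_a)(1-2X_b)G_{ba}\bigr]\in[-\tfrac12,\tfrac12].$$
Set $T_{ab}=1$ with probability
$$\begin{cases}
Z_a(1-X_b)+(1-Z_a)Z_bX_a+(1-Z_a)(1-Z_b)T'_{ab}&\text{if }w_a=w_b,\\[2pt]
\tfrac12+\zeta&\text{if }\{w_a,w_b\}=\{01,10\},\\[2pt]
\mathbf 1\{w_a>w_b\text{ lexicographically}\}&\text{otherwise.}
\end{cases}$$

We verify (2). Put $z_a=\mathbb EZ_a=(p\bar p)^7/8$ and $z_b=(q\bar q)^7/8$. Direct calculation gives
$$K-\bar q=\frac{q\bar q(2p-1)}\Delta,\qquad K-p=\frac{p\bar p(1-2q)}\Delta .$$
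The first case has probability $(1-\Delta)^2$. It therefore contributes $(1-\Delta)^2K-e_{ab}$ to the left side of (2), where
$$e_{ab}=\frac{(1-\Delta)^2}{\Delta}\Bigl[z_a\,q\bar q(2p-1)+(1-z_a)z_b\,p\bar p(1-2q)\Bigr].$$

In the second case, the two orders of the words each have probability $p\bar pq\bar q$. So replacing the lexicographic indicator by $1/2$ does not change its mean. The last two cases together contribute
$$\mathbb P(w_a>w_b)+2p\bar pq\bar q\,\mathbb E\zeta .$$
Here $\mathbb P(w_a>w_b)=p\bar q(2-\Delta)=K\bigl(1-(1-\Delta)^2\bigr)$. Lemma 15 and the independence of the four parts give $2p\bar pq\bar q\,\mathbb E\zeta=e_{ab}$. The contributions sum to $K$, which proves (2).

### A.3 The Full Recursion

Cut off the recursion at depth $d$, and fill the remaining tables by querying all their pairs directly. The result is valid by Lemma 14 and induction on $d$. Appendix B shows, without using validity, that the recursion stops almost surely. The cut-off table therefore agrees with the actual table with probability tending to one as $d\to\infty$. So the actual table is valid.

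## Appendix B. Cost of the Design

Fix a set $S$ of size $m\ge2$ with level counts $n_\ell$. Define
$$\mu_\ell=\frac{n_\ell}m,\qquad \kappa=\sum_\ell\mu_\ell^2\in\Bigl[\frac1m,1\Bigr],\qquad \Phi(S)=\sum_\ell n_\ell\log_2\frac m{n_\ell},\qquad \Psi(S)=m\kappa^{2/3}+m^{2/3}.$$
Note that $\Psi(S)\le2m$. We use the same formulas for singletons and set $\Phi(\emptyset)=\Psi(\emptyset)=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### B.1 Estimates for One Step

We have $\mu_\ell\le\sqrt\kappa$, and Cauchy–Schwarz gives $\sum_\ell\mu_\ell\mu_{\ell+d}\le\kappa$ for every integer $d$. Summing geometric series yields, for every real $x$,
$$\frac1m\sum_{i\in S}e^{-|x-r_i|}\lesssim\sqrt\kappa,\qquad \frac1m\sum_{c\in S}\sum_\ell\mu_\ell\, e^{-|\ell-r_c|/2}\lesssim\kappa.\tag{3}$$

**The probes.** A probe ties with probability $\theta=m^{-2}\sum_{i,j}2\sigma(r_i-r_j)\sigma(r_j-r_i)$. Pairs on the same level give $\theta\gtrsim\kappa$, and (3) gives $\theta\lesssim\kappa$. Since $\lceil\sqrt m\,\rceil\ge2$, the step is a sieve with probability exactly $\theta$.

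Put $t=\lceil J^{1/3}\rceil$ for either kind of step. The variable $J$ is geometric with parameter $\theta$, capped at $\lceil\sqrt m\,\rceil$. Therefore
$$\mathbb Et\le2\theta^{-1/3}\lesssim\kappa^{-1/3},\qquad \mathbb Et^{-2}\le m^{-1/3}+\theta\sum_{j\le1/\theta}j^{-2/3}+\theta^{2/3}\lesssim\frac{\Psi(S)}m .\tag{4}$$

**Balance of a split.** Condition on any value $J\ge2$. Let $\alpha$ be the fraction of $S$ that beats the chosen pivot $c^*$. We claim that
$$\mathbb E\bigl[(\alpha-\tfrac12)^2\mid J\bigr]\lesssim t^{-2}+\kappa.\tag{5}$$

Let $f(c)=\frac1m\sum_i\sigma(r_i-r_c)$, and let $\hat f_j$ be the losing frequency of candidate $c_j$. The selection rule gives
$$|f(c^*)-\tfrac12|\le\min_j|f(c_j)-\tfrac12|+2\max_j|\hat f_j-f(c_j)| .$$
The maximum has second moment at most $t/(4t^3)$.

To bound the minimum, rank $S$ by decreasing reward, breaking ties arbitrarily. Generate $c_j$ as the member of rank $\lceil mU_j\rceil$, with $U_j$ independent and uniform on $(0,1)$. By (3),
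$$|f(c_j)-U_j|\le\frac1m+\frac1m\sum_i\sigma(-|r_i-r_{c_j}|)\lesssim\sqrt\kappa .$$
Also, $\mathbb E\min_j(2U_j-1)^2=2/((t+1)(t+2))$. Finally, given $c^*$, the fraction $\alpha$ has mean $f(c^*)$ and variance at most $1/(4m)\le\kappa$. This proves (5).

**Division of levels.** Let $\alpha_\ell$ be the fraction of an occupied level $\ell$ that beats the pivot. If $\ell\ge r_c$, each member of that level loses to $c$ with probability at most $e^{-(\ell-r_c)}$. If $\ell<r_c$, each wins with probability at most $e^{\ell+1-r_c}$. The pivot is one of $t$ uniform draws. Hence
$$\mathbb E[\alpha_\ell(1-\alpha_\ell)\mid J,\,c^*=c]\le e^{1-|\ell-r_c|},\qquad\mathbb P(c^*=c\mid J)\le\frac tm.\tag{6}$$

### B.2 Two Drift Inequalities

Sums over $S'$ below run over the children of $S$.

**Lemma 16.** *There is an absolute constant $C_1$ such that the expected number of queries in one step is at most*
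$$\Phi(S)-\mathbb E\sum_{S'}\Phi(S')+C_1\Psi(S).$$

*Proof.* Probing and pivot selection use at most $2\lceil\sqrt m\,\rceil+t^4\lesssim m^{2/3}$ queries. Sieving contributes at most $33m\theta\lesssim m\kappa\le\Psi(S)$ in expectation. It does not increase $\Phi$, which is nonnegative and superadditive over disjoint sets.

A split uses $m$ queries. Let $h$ be the binary entropy function. By the symmetry of mutual information between level and side,
$$\Phi(S)-\sum_{S'}\Phi(S')=m\,h(\alpha)-\sum_\ell n_\ell\, h(\alpha_\ell).$$
The standard bounds $4x(1-x)\le h(x)\le2\sqrt{x(1-x)}$ show that $m$ exceeds this decrease by at most
$$4m(\alpha-\tfrac12)^2+2\sum_\ell n_\ell\sqrt{\alpha_\ell(1-\alpha_\ell)} .$$
By (5), (6), Jensen's inequality and (3), the expectation of this quantity given $J$ is $\lesssim m(t^{-2}+t\kappa)$. By (4), its overall contribution is $\lesssim\Psi(S)$. ∎

**Lemma 17.** *There is an absolute constant $A\ge2$ such that $\Lambda(S)=A|S|-\Psi(S)\ge0$ satisfies*
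$$\Lambda(S)-\mathbb E\sum_{S'}\Lambda(S')\ge0.08\,\Psi(S).$$

*Proof.* We treat small and large $\kappa$ separately.

*Case $\kappa\le\kappa_0$,* for an absolute $\kappa_0$ chosen below. Put $Q=\sum_\ell n_\ell^2$, so that $\Psi(S)=m^{-1/3}(Q^{2/3}+m)$. In a split, let $Q_+$ and $Q_-$ be the corresponding sums for the two children. Then
$$Q-Q_+-Q_-=2\sum_\ell n_\ell^2\,\alpha_\ell(1-\alpha_\ell).$$
By (6) and (3), its expectation given $J$ is $\lesssim Qt\sqrt\kappa$. Using (4), (5), $1/m\le\kappa$ and Markov's inequality, the step is

- a sieve with probability $O(\kappa)$;
- a split with $|\alpha-\frac12|>0.1$ with probability $O(\kappa^{1/3})$;
- a split with $Q_++Q_-<0.9Q$ with probability $O(\kappa^{1/6})$.

Choose $\kappa_0$ so that these probabilities sum to at most $0.01$. Outside these events, subadditivity of $x^{2/3}$ gives
$$\sum_{S'}\Psi(S')\ge(0.6m)^{-1/3}\bigl((0.9Q)^{2/3}+m\bigr)\ge1.35^{1/3}\,\Psi(S)\ge1.1\,\Psi(S).$$
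Thus $\mathbb E\sum_{S'}\Psi(S')\ge1.08\,\Psi(S)$. The total size of the children is at most $m$, so the claim follows.

*Case $\kappa>\kappa_0$.* The step is a sieve with probability $\theta\gtrsim\kappa_0$. A uniform pivot shares its level with $m\kappa$ members on average. Each of them retires with probability at least $(\sigma(1)\sigma(-1))^7/8$. So the expected total size falls by at least $c_0m$, for an absolute $c_0>0$.

Take $A=\max(2,4/c_0)$. The expected decrease of $\Lambda$ is then at least $4m-\Psi(S)\ge\Psi(S)$. ∎

### B.3 Proof of Theorem 7

Let $V=\Phi+(C_1/0.08)\Lambda\ge0$. By Lemmas 16 and 17, the expected number of queries in a step is at most $V(S)-\mathbb E\sum_{S'}V(S')$.

Process the pending sets one at a time. Telescoping over the first $j$ steps and letting $j\to\infty$ bounds the total cost by
$$V([n])\le nH(r)+\frac{C_1A}{0.08}\,n .$$
Every step makes a query, so the recursion stops almost surely. The table is valid by Appendix A. ∎

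## Appendix C. Consequences for Reward Modeling

### C.1 Proof of Corollary 10

Let $k_{ab}$ be the KL divergence from the law of one query $(a,b)$ under $r$ to its law under $r+\tau v$. By Wald's identity, the divergence between the transcript laws is $\sum_{a<b}\nu_{ab}(r)k_{ab}$. By universality and data processing, this is at least $\sum_{\{a,b\}\in M}k_{ab}$. Moreover,
$$k_{ab}=\tfrac12\tau^2\sigma'(r_a-r_b)(v_a-v_b)^2+o(\tau^2).$$
Divide by $\tau^2/2$ and let $\tau\downarrow0$. ∎

### C.2 Proof of Corollary 11

We select by pairwise tests, following the method of Le Cam and Birgé (see Birgé, 2006). Let
$$\operatorname{hel}(p,q)=1-\sqrt{pq}-\sqrt{\bar p\bar q}\ \ge\ \tfrac12(p-q)^2.$$
For $f,g\in\mathcal F$, define
$$d(f,g)=\max_M\sum_{\{a,b\}\in M}\operatorname{hel}\bigl(\sigma(f_a-f_b),\sigma(g_a-g_b)\bigr),$$
and fix a maximizing matching $M_{fg}=M_{gf}$. Say that $g$ *beats* $f$ if the table entries on $M_{fg}$ are at least as likely under $g$ as under $f$. Choose $\hat r$ to minimize $\max\{d(f,g):g\text{ beats }f\}$ over $f\in\mathcal F$.

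Markov's inequality for the square root of the likelihood ratio gives $\mathbb P(g\text{ beats }r)\le e^{-d(r,g)}$. So with probability at least $1-\delta$, the criterion is at most $u=\ln(|\mathcal F|/\delta)$ at $r$, and hence also at $\hat r$. One of $r,\hat r$ beats the other, so $d(r,\hat r)\le u$.

Call a pair *inverted* if $r_a-r_b\ge\gamma$ and $\hat r_a\le\hat r_b$. Since $\sigma(\gamma)-\frac12\ge0.23\gamma$, such a pair has $\operatorname{hel}\ge\gamma^2/40$. A maximal matching of inverted pairs therefore has at most $40u/\gamma^2$ pairs. Its endpoints meet every inverted pair, and they form the exceptional set. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 8

Write $\mathsf H$ for Shannon entropy in bits. An integer random variable $D$ with $\mathbb E|D|\le\mu$ satisfies
$$\mathsf H(D)\le\log_2\bigl(e(1+2\mu)\bigr).\tag{7}$$
This follows by comparison with the distribution proportional to $e^{-|k|/\mu}$, whose normalizing constant is at most $1+2\mu$.

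Number the occupied levels $1,\dots,B$ in increasing order, and mark one response on each. Now permute the responses uniformly at random. Let $L_i$ be the level number at position $i$, and let $\mathcal R$ be the set of marked positions. Then
$$\mathsf H(L)=\log_2\frac{n!}{\prod_\ell n_\ell!}\ge nH(r)-n\log_2e,\qquad \mathsf H(\mathcal R)\le n .$$

Put $\hat p_{ii}=1/2$, and let $\hat L_i$ be an integer nearest to $\frac12+\sum_{c\in\mathcal R}\hat p_{ic}$. Condition on the permutation. If $|L_i-L_c|=d\ge1$, the two rewards differ by more than $d-1$, so
$$\mathbb E\bigl|\hat p_{ic}-\mathbf 1\{L_i>L_c\}\bigr|\le\sigma(1-d)+\varepsilon .$$
For the marked response on the level of $i$, the term $\hat p_{ic}$ is within $1/2$ of $1/2$. Rounding adds an error of at most $1/2$. Since $\sum_{d\ge1}\sigma(1-d)<1$, we obtain $\mathbb E|L_i-\hat L_i|\le3+\varepsilon B$.

The vector $\hat L$ is a function of the transcript and $\mathcal R$. By (7),
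$$\mathsf H(L\mid\text{transcript})\le\mathsf H(\mathcal R)+\sum_i\mathsf H(L_i-\hat L_i)\le n+n\log_2\bigl(7e(1+\varepsilon B)\bigr).$$

The seed is independent of $L$. Given the seed, the possible outcome strings form a prefix-free binary code, so their entropy is at most their expected length. The average cost is therefore at least the mutual information between $L$ and the transcript. By the bounds above, this is at least
$$n\bigl(H(r)-\log_2(14e^2)-\log_2(1+\varepsilon B)\bigr),$$
and $14e^2<2^7$.

For a universal design, take $\hat p_{ab}$ to be the probability, given the transcript, that the simulated single query $(a,b)$ returns $a\succ b$. ∎

### D.2 Proof of Proposition 12

(i) Suppose that for some $r$ and some nonempty proper subset $S$, there is positive probability that no query joins $S$ to its complement. The law of the transcript restricted to this event does not change when a constant $x$ is added to all rewards in $S$.

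Fix $a\in S$ and $b\notin S$. One of the two simulated outcomes of $(a,b)$ then has probability bounded below uniformly in $x$. But the true probability of that outcome tends to zero as $x\to\infty$ or as $x\to-\infty$, a contradiction.

(ii) Let the cost be $\mathcal C<\infty$. The counts $\nu_{ab}$ do not depend on $r$. Put $\nu_a=\sum_{b\neq a}\nu_{ab}$.

Take $r_a=r_b=R$ and all other rewards zero. Let $v$ equal $-1$ at $a$ and zero elsewhere. For small $\tau>0$ the vector $r+\tau v$ lies in $[0,R]^n$, so the proof of Corollary 10 applies. It gives
$$\tfrac14\le\tfrac14\nu_{ab}+e^{-R}\nu_a .$$
Averaging over ordered pairs yields
$$\frac14\le\frac{\mathcal C}{2n(n-1)}+\frac{2\mathcal Ce^{-R}}n\le\frac{3\,\mathcal C}{n\min(n,e^R)}.\qquad∎$$

## Appendix E. Proof of Theorem 13

Put $p_i=F(r_i-r_1)$. Choose an infinitely differentiable $\varphi$ on $[0,1]$ that agrees with $F^{-1}$ on $[F(-R),F(R)]$. Define $K(p,q)=F(\varphi(p)-\varphi(q))$. Then $K(p_a,p_b)=F(r_a-r_b)$. By compactness, $K$ takes values in $[2\eta,1-2\eta]$ for some $\eta>0$. All norms below are supremum norms on $[0,1]^2$.

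**Unbiased estimators for polynomials.** Let $\mathcal P_k$ be the polynomials of degree at most $k$ in each variable. Define $(\mathcal B_NQ)(p,q)=\mathbb EQ(X/N,Y/N)$, where $X\sim\mathrm{Bin}(N,p)$ and $Y\sim\mathrm{Bin}(N,q)$ are independent. This operator maps $\mathcal P_k$ into itself.

Markov's polynomial inequality states that $\|P'\|\le2k^2\|P\|$ on $[0,1]$ when $P$ has degree at most $k$. Combined with Taylor's theorem in each variable, it gives
$$\|\mathcal B_NQ-Q\|\le\frac{\|\partial_p^2Q\|+\|\partial_q^2Q\|}{8N}\le\frac{k^4}N\|Q\|\qquad(Q\in\mathcal P_k).$$
Let $N_j=\lceil2^{4j+1}/\eta\rceil$. By the Neumann series, $\mathcal B_{N_j}$ is invertible on $\mathcal P_{2^j}$, with $\|\mathcal B_{N_j}^{-1}-I\|\le\eta$.

**Random truncation.** Jackson's theorem states that a $C^s$ function on the square lies within $O(k^{-s})$ of $\mathcal P_k$. Choose $P_j\in\mathcal P_{2^j}$ with $\|K-P_j\|=O(2^{-11j})$. For an integer $j_0$ to be fixed, set
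$$Q_{j_0}=\mathcal B_{N_{j_0}}^{-1}P_{j_0},\qquad Q_j=\mathcal B_{N_j}^{-1}(P_j-P_{j-1})\quad(j>j_0).$$

Draw independent integers $D_i\ge j_0$ with $\mathbb P(D_i\ge j)=2^{-5(j-j_0)}$. Response $i$ plays $N_{D_i}$ games against response $1$. This number has finite mean because $N_j=O(2^{4j})$. Let $\hat p_{i,j}$ be its winning frequency in the first $N_j$ games. For $a<b$, put
$$\pi_{ab}=\sum_{j=j_0}^{\min(D_a,D_b)}2^{10(j-j_0)}\,Q_j(\hat p_{a,j},\hat p_{b,j}).$$

We have $\|Q_{j_0}-K\|\le\eta+O(2^{-11j_0})$. The absolute values of the remaining terms sum to $O(2^{-11j_0})$. The implied constants depend only on $F$ and $R$, so we can fix $j_0$ such that $\pi_{ab}\in[0,1]$ always.

Term $j$ is present with probability $2^{-10(j-j_0)}$. The expectation therefore telescopes to $\mathbb E\pi_{ab}=K(p_a,p_b)$. Set $T_{ab}=1$ with probability $\pi_{ab}$, using independent coins. Disjoint pairs use independent records, so $T$ is valid.

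Finally, given the numbers of wins and losses of a response, the order of its outcomes is uniform. That order can be resampled without knowing $r$, so the counts suffice. ∎
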